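# Sum Estimation under User-level Differential Privacy in One Round of Secure Aggregation

Claude

*Autonomous unpublished manuscript*

Under user-level differential privacy (user-DP), a record may belong to as many as $\ell$ users, and all the records of any one user must be hidden together. Accurate mechanisms for this model assume a curator who sees the whole database. In the local model, which has no curator, even counting the edges of a sparse graph incurs an error linear in the number of users.

We show that a single secure sum can replace the curator. For every fixed $\ell$, we give a one-round, public-coin protocol for summing nonnegative integer weights, in which each user looks only at its own records and sends polylogarithmically many bits. If the users follow the protocol, the server's view is $(\varepsilon,\delta)$-DP on every instance, with no bound on contributions or neighbors. The error is the largest contribution of a user in the actual instance, times $(\varepsilon^{-1}\log(G/\delta))^{O(\ell^2)}$, where $G$ is a public bound on the sum that is needed only for accuracy. The protocol also runs in the shuffle model. It relies on public samples of the users, yet it has no sampling error.

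For $\ell=2$, we give a sharper protocol with pure DP that does not sample and uses identifiers only through comparisons. For $\ell\ge3$, we prove that comparison-based protocols with short messages and no private memory need $\Omega(\log n/\log\log n)$ rounds to reach polylogarithmic error with high probability on $n$ users.

Additional Key Words and Phrases: Differential privacy, Secure aggregation, Shuffle model, Random sampling

## 1 INTRODUCTION

We begin with the privacy requirement.

**Definition 1.1.** For two distributions, write $\mu\approx_{\varepsilon,\delta}\mu'$ if every event $E$ satisfies $\mu(E)\le e^\varepsilon\mu'(E)+\delta$ and $\mu'(E)\le e^\varepsilon\mu(E)+\delta$. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-*differentially private (DP)* if $\mathcal M(I)\approx_{\varepsilon,\delta}\mathcal M(I')$ for all neighboring instances $I\sim I'$. The case $\delta=0$ is *pure* DP.

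We assume $0<\varepsilon\le1$ throughout. Two choices remain: which instances are neighbors, and who is trusted to run $\mathcal M$.

### 1.1 User-level Differential Privacy

We work in the model of Fang, Dong, and Yi [13] and Fang and Yi [14]. An instance $I$ has a set $U$ of $n$ users, taken from a finite ordered domain $\mathcal U$, and a collection of records. Each record has a nonnegative integer weight and an *owner set* $e\subseteq U$ with $1\le|e|\le\ell$. Let $w(e)$ be the total weight of the records whose owner set is $e$. The owners are ordered in [14], but our protocols have no use for that order.

Two instances on the same users are neighbors with *witness* $v$, written $I\sim_vI'$, if they agree on all records that $v$ does not own. Thus $n$ is public, and a user opts out by withdrawing its records. Node-DP for graphs is the case where the records are edges.

For $S\subseteq U$, the instance $I-S$ keeps the records with no owner in $S$. The induced instance $I_{|S}$ keeps those with all owners in $S$.

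### 1.2 Sum Estimation under User-DP

The goal is to estimate $f(I)=\sum_e w(e)$. The *contribution* of $u$ is $\sum_{e\ni u}w(e)$, and $I$ is *$C$-bounded* if no contribution exceeds $C$. Let $\mathrm{DS}(I)$ be the largest contribution, or $1$ if $f(I)=0$.

Withdrawing one user's records can change $f$ by $\mathrm{DS}(I)$. Every DP mechanism therefore has error $\Omega(\mathrm{DS}(I))$, with constant probability, on $I$ or on a neighbor of $I$. The R2T mechanism [9] matches this up to $1/\varepsilon$ and logarithmic factors. It solves linear programs over all the records, so someone must be trusted to hold them.

### 1.3 Secure Aggregation and Shuffling

Shared records are often stored only by their owners. A group message, for example, is kept on the phones of its participants. The *view* of $u$ consists of its identifier and its own records, together with their owner sets. Secure aggregation [5] lets a server learn the sum of the users' messages and nothing else.

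**Definition 1.2.** An *$r$-round protocol with $b$-bit messages* works over an abelian group of size at most $2^b$. A *history* consists of a finite public random string and the sums announced so far. In each round, every user draws a group element from a distribution determined by its view and the history, using fresh independent coins. The sum of the $n$ elements is then announced. The output is a function of the final history, called the *transcript*. The protocol is $(\varepsilon,\delta)$-DP if the transcript is.

Here the users follow the protocol and do not collude with the server. They share no secret coins and cannot talk to their co-owners. A shuffler can simulate the aggregator [18], so such protocols also run in the shuffle model [7].

When $\ell=1$, each user truncates its contribution and adds a share of the noise. This stops working at $\ell=2$.

*Example 1.1.* Start from the empty graph, and join one user $v$ to everybody. Each other user now sees a single edge, exactly as it would in a perfect matching, so it has no reason to truncate. Even if $v$ reports nothing, the reports of the others move by $\Theta(n)$ in total. □

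Fang and Yi [14] meet this obstacle in their sample-and-explore mechanism, which also truncates each user's records separately. They handle it by assuming a bound $\tau$ on the number of neighbors in all possible instances, and their noise grows with $\tau$. They also ask what shuffling can offer under user-DP. If the server sees the individual messages, the obstacle is real: Raskhodnikova, Smith, Wagaman, and Zavyalov [27] show that one-round edge counting then needs error $\Omega(n)$, even on sparse graphs.

### 1.4 Our Results

In Section 4, we treat $\ell=2$. The user $v$ of Example 1.1 knows what the others will report about its edges, so it can send the negative of that amount. This leads to a one-round, pure-DP protocol with one number per user. It is private on all graphs. Given a parameter $C$, it counts the edges of any graph of maximum degree at most $C$ with error $O(C/\varepsilon+\log n/\varepsilon^2)$, with constant probability (Theorem 4.1).

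Section 5 proves the main result, for arbitrary $\ell$. Let $\lambda=\varepsilon^{-1}\log_2(G/\delta)$. We give a one-round protocol with $O(\ell^2\lambda^5)$-bit messages that is $(\varepsilon,\delta)$-DP on all instances. Whenever $f(I)\le G$, its error is
$$\mathrm{DS}(I)\cdot\lambda^{O(\ell^2)}$$
with probability $1-\delta$ (Theorem 5.3). The protocol is not told $\mathrm{DS}(I)$, and it needs no $\tau$. For fixed $\ell$ and $\varepsilon$, one secure sum or one shuffle thus achieves the instance-specific accuracy of a trusted curator, up to polylogarithmic factors. After this round, adaptively chosen vector sums, such as gradients, can be released at one further round each (Corollary 5.5).

The protocol has three ingredients.

1. An inclusion–exclusion rule lets a few heavy users cancel their records without knowing who else is heavy. The resulting sum is stable on instances that are close to bounded.
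2. Public samples of the users act as gates. A user who is heavy within a sample erases the corresponding coordinate. On instances far from bounded, nearly all coordinates are erased.
3. Each coordinate carries only a faint signal. A user appears in few samples, so the erasures it causes go unnoticed.

The samples only control the gates. The sum itself is computed from all the records, which is why there is no sampling error.

In Section 6, we show that for $\ell\ge3$ the public samples cannot be replaced by any rule that merely compares identifiers. Every comparison-based protocol with sufficiently small $\delta$ has error $\Omega((n/b)^{1/(r+1)})$, with probability $\Omega(e^{-6\varepsilon r})$, on some $1$-bounded instance (Theorem 6.4). The protocol of Section 4 is comparison-based, so this separates two owners from three.

The exponent $O(\ell^2)$ makes the main result an asymptotic one. We do not claim that the protocol of Section 5 is practical.

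## 2 RELATED WORK

With a trusted curator, sums over shared records are handled by truncation [9, 21] or by the shifted inverse mechanism [13]. Sampling was introduced in [14] to reduce their cost, and Qiu, Xiao, and Yang [26] improve on it by sampling records. For graphs, Jain, Smith, and Wagaman [19] and Aden-Ali et al. [1] give stable projections to bounded degree. Ganesh et al. [15] train models on shared records while treating the ownership structure as fixed. All of these methods are centralized.

The closest work is on local node-DP [27, 28]. Its users have views like ours, but the server sees every message. Subgraph counting with a shuffler has been studied under the weaker edge-DP [17]. Additive randomized encodings compute general functions in one round of aggregation, with computational [16] or statistical [4] security. Their message length grows with the size of the encoded computation, so they do not directly give short messages for our problem.

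We build on several known ideas. Splitting noise among the users goes back to [10], and Cauchy noise with a smoothly varying scale to [24]. Our gates are a non-interactive form of propose-test-release [11], with a test based on subsamples as in [24, 29]. Computing an OR by adding uniform elements is standard [16], and nearly uniform cells appear in the private sketch of [25]. Vertex sampling is used to sketch hitting sets in [8]. Lemma 5.2 uses the maximal-set argument from the sunflower literature [2]. Our decoder combines the doubling thresholds of [9] with Kitaev's phase estimation [23].

## 3 PRELIMINARIES

### 3.1 Differential Privacy

We use the following standard facts [12]. The relation $\approx_{\varepsilon,\delta}$ is preserved by post-processing. If $\mu\approx_{\varepsilon,\delta}\mu'\approx_{\varepsilon,\delta}\mu''$, then $\mu\approx_{2\varepsilon,(1+e^\varepsilon)\delta}\mu''$. Moving both distributions by $\xi$ in total variation (TV) distance adds at most $(1+e^\varepsilon)\xi$ to $\delta$. Under adaptive composition, the parameters add.

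**Lemma 3.1 ([6]).** *Let $0<\delta\le1/2$. Suppose each of $m$ adaptively chosen vector queries differs by at most $\Delta$ in Euclidean norm between $I$ and $I'$. Adding Gaussian noise of standard deviation $4\Delta\sqrt{m\ln(1/\delta)}/\varepsilon$ to every coordinate makes the two answer sequences $(\varepsilon,\delta)$-indistinguishable.*

**Lemma 3.2 ([18]; see also [3]).** *For some $k=O(\log(nQ/\xi))$, let each of $n$ users split an element of $\mathbb Z_Q$ into $k$ uniformly random additive shares, and let all shares be shuffled. Any two inputs with the same sum produce distributions within TV distance $\xi$.*

### 3.2 Distributed Noise

For $s>0$, let $\mathrm{DC}(s)$ be the following discrete version of the Cauchy distribution:
$$\Pr[Z=z]=\frac{s}{s^2+z^2}\cdot\frac{1-(-1)^ze^{-\pi s}}{\pi},\qquad z\in\mathbb Z.\tag{1}$$
Direct integration shows that these positive, summable numbers are the Fourier coefficients of $e^{-s|x|}$ on $[-\pi,\pi]$. Hence they sum to $1$, and
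$$\mathbb E[e^{\mathrm ixZ}]=e^{-s|x|}\qquad\text{for }|x|\le\pi.\tag{2}$$
In particular, independent draws from $\mathrm{DC}(s)$ and $\mathrm{DC}(s')$ add up to a draw from $\mathrm{DC}(s+s')$. Since (1) is at most $2s/(\pi z^2)$, we also have $\Pr[|Z|\ge x]\le3s/x$ for $x\ge1$.

## 4 AGGREGATION WITH TWO OWNERS

We start with $\ell=2$ and $n\ge3$. Fix public integers $C\ge W\ge1$. The protocol will be accurate if $I$ is $C$-bounded and all $w(e)\le W$. For edge counting, $W=1$.

Set $\gamma=\varepsilon/3$ and $\theta=C+W+\lceil W\ln n/\gamma\rceil$. Let $\bar w(e)=\min(w(e),W)$ and $d_u=\sum_{e\ni u}\bar w(e)$. User $u$ computes
$$x_u=\sum_{e:\,\min e=u}\bar w(e)-(d_u-\theta)^+,\qquad \varphi_u=\min\left\{1,\ e^{\gamma(d_u-\theta+W)/W}\right\}.$$
It sends $x_u+Z_u \bmod 2nC$, where $Z_u\sim\mathrm{DC}((\theta/n+W\varphi_u)/\gamma)$. Before the reduction modulo $2nC$, the total is $F(I)+Z$, where
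$$F(I)=\sum_ux_u,\qquad Z\sim\mathrm{DC}(\sigma(I)/\gamma),\qquad\sigma(I)=\theta+W\sum_u\varphi_u.$$

### 4.1 Privacy Analysis

Let $I\sim_vI'$. Separating the records of $v$ gives
$$F(I)=\sum_{e\not\ni v}\bar w(e)+\min(d_v,\theta)-\sum_{u\ne v}(d_u-\theta)^+.$$
The first term is the same on $I'$, and the second changes by at most $\theta$. For $u\ne v$, the value $d_u$ changes by at most $W$. Its term can change only if $d_u>\theta-W$ on $I$, in which case $\varphi_u=1$. Therefore
$$|F(I)-F(I')|\le\sigma(I).$$

For $u\ne v$, the value $\varphi_u$ changes by a factor of at most $e^\gamma$. Also, $\varphi_v\le1$ and $W\le\gamma\theta$. Hence
$$\sigma(I')\le\theta+W+e^\gamma W\sum_u\varphi_u(I)\le e^\gamma\sigma(I),$$
and the same holds with $I$ and $I'$ exchanged.

The function $\ln(s/(s^2+z^2))$ is $(1/s)$-Lipschitz in $z$ and $1$-Lipschitz in $\ln s$. So at any output, the first factor of (1) changes by a factor of at most $e^{2\gamma}$. Both scales are at least $1/\gamma$. With $a=e^{-\pi/\gamma}\le\gamma/\pi$, the second factor changes by at most $(1+a)/(1-a)\le e^{3a}\le e^\gamma$. The total privacy loss is at most $3\gamma=\varepsilon$.

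### 4.2 Error Analysis

Suppose $I$ is $C$-bounded and all $w(e)\le W$. Then $F(I)=f(I)\in[0,nC]$ and every $\varphi_u\le1/n$, so $\sigma(I)\le\theta+W$. The server outputs the element of $\{0,\dots,nC\}$ nearest to the announced sum in cyclic distance. Its error is at most $2|Z|$. The tail bound for $Z$ gives the following.

**Theorem 4.1.** *For $\ell=2$, this one-round protocol is $(\varepsilon,0)$-DP on all instances, has $\lceil\log_2(2nC)\rceil$-bit messages, and uses no public coins. If $I$ is $C$-bounded and all $w(e)\le W$, then with probability at least $1-\beta$ its error is*
$$O\left(\frac1\beta\left(\frac C\varepsilon+\frac{W\log n}{\varepsilon^2}\right)\right).$$

For edge counting with $C\ge\log n/\varepsilon$ and constant $\beta$, this is $O(C/\varepsilon)$. That is the error of the Laplace mechanism run by a curator who is promised the degree bound.

## 5 AGGREGATION WITH ANY NUMBER OF OWNERS

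Let $p<1$ be a power of $1/2$, to be fixed in Section 5.3, and put
$$\Lambda=16\ell\,p^{-3\ell-2}.$$
Call $I$ *$C$-tame* if $I-S$ is $C\Lambda^\ell$-bounded for some set $S$ of at most $\Lambda/3-1$ users. We first construct a sum that is stable around tame instances. We then show that sampling detects the other instances.

### 5.1 Truncation by Cancellation

Let $g$ assign to each owner set $e$ a number or a vector with $\|g(e)\|\le w(e)$. For sum estimation, $g=w$. Given $C\ge1$, set $\Theta_t=2C\Lambda^{2\ell-t}$.

We define corrected values $\hat g(T)$ for the sets $T$ with $1\le|T|\le\ell$, from the largest sets to the smallest. With $a_T=\sum_{T'\supsetneq T}\hat g(T')$, let
$$\hat g(T)=\begin{cases}g(T),&\text{if }\|g(T)+a_T\|\le\Theta_{|T|},\\-a_T,&\text{otherwise.}\end{cases}$$
Write $\hat g^{\uparrow}(T)=\sum_{T'\supseteq T}\hat g(T')$, which is zero when $|T|>\ell$. By construction,
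$$\|\hat g^\uparrow(T)\|\le\Theta_{|T|}\qquad\text{for every nonempty }T.\tag{3}$$
The truncated sum is $F_C(I)=\sum_T\hat g(T)$.

By induction, $\hat g(T)$ depends only on the records whose owner sets contain $T$. It is zero if there are none. So user $u$ can compute its share
$$x_u^C=\sum_{T:\,\min T=u}\hat g(T)$$
from its view, with $O(3^\ell)$ arithmetic operations per record. The shares add up to $F_C(I)$.

**Lemma 5.1.** *If $|S|\le\Lambda/3$ and $I-S$ is $C\Lambda^\ell$-bounded, then*
$$\Big\|F_C(I)-\sum_{e:\,e\cap S=\emptyset}g(e)\Big\|\le C\Lambda^{2\ell}.$$
*If $S=\emptyset$, the left side is zero.*

*Proof.* Let $T$ be disjoint from $S$, possibly empty. By inclusion–exclusion,
$$E_T:=\sum_{T'\supseteq T,\ T'\cap S\ne\emptyset}\hat g(T')=\sum_{\emptyset\ne B\subseteq S}(-1)^{|B|+1}\,\hat g^\uparrow(T\cup B).$$
Applying (3) to each term gives
$$\|E_T\|\le\sum_{i\ge1}|S|^i\,\Theta_{|T|+i}\le\Theta_{|T|}\sum_{i\ge1}3^{-i}=\Theta_{|T|}/2.$$

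We claim that $\hat g(T)=g(T)$ for every nonempty $T$ disjoint from $S$. Assume this for larger sets. Then
$$g(T)+a_T=\sum_{e\supseteq T,\ e\cap S=\emptyset}g(e)+E_T.$$
The norm of the sum on the right is at most the contribution in $I-S$ of any user of $T$. This is at most $C\Lambda^\ell\le\Theta_{|T|}/2$. So the first case of the definition applies, which proves the claim.

It follows that $F_C(I)=\sum_{e\cap S=\emptyset}g(e)+E_\emptyset$. Finally, $\|E_\emptyset\|\le\Theta_0/2=C\Lambda^{2\ell}$, and $E_\emptyset=0$ when $S$ is empty. □

Suppose $I$ is $C$-tame because of $S$, and $I\sim_vI'$. The two instances agree after removing $S\cup\{v\}$, and Lemma 5.1 applies to both with this set. Thus
$$I\text{ is }C\text{-tame and }I\sim I'\quad\Longrightarrow\quad\|F_C(I)-F_C(I')\|\le2C\Lambda^{2\ell}.\tag{4}$$

*Example 5.1.* Tameness is needed in (4). Let $\ell=3$ with unit weights. Take $k>\Theta_1$ disjoint pairs of users, each sharing more than $\Theta_2$ records, with all third owners distinct. Every pair cancels its records, so $F_C=0$. Now let a user $v$, who had no records, share one record with each pair. The pairs cancel these records too. User $v$ cannot see this and cancels them again, so $F_C=-k$. □

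### 5.2 Detecting Untame Instances by Sampling

A *$p$-sample* is a random set $U_s$ that contains each user with probability $p$, where any $2\ell$ of these events are independent. This is the simple sampling strategy of [14], with limited independence. A random polynomial of degree less than $2\ell$ over a binary field describes such a sample in $O(\ell\log(|\mathcal U|/p))$ public bits. Each user can then tell which of its own records lie in $I_{|U_s}$.

**Lemma 5.2.** *If $I$ is not $C$-tame, then $I_{|U_s}$ is $C$-bounded with probability at most $p$.*

*Proof.* Let $k=2p^{-\ell-1}$. We choose disjoint sets $T_1,\dots,T_k$ one at a time. At step $i$, let $S_i=T_1\cup\dots\cup T_{i-1}$ and
$$W_i(T)=\sum_{e\supseteq T,\ e\cap S_i=\emptyset}w(e).$$
Since $|S_i|\le\ell(k-1)\le\Lambda/3-1$ and $I$ is not tame, some user $u$ has $W_i(\{u\})>C\Lambda^\ell$. So we can choose an inclusion-maximal nonempty set $T_i$ with
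$$W_i(T_i)>C\Lambda^{\ell+1-|T_i|}.$$
As this weight is positive, $T_i$ avoids $S_i$ and has at most $\ell$ users. Write $\omega_i=W_i(T_i)$. Then $\omega_i>C\Lambda$, and maximality gives
$$W_i(T_i\cup\{u\})\le\omega_i/\Lambda\qquad\text{for all }u\notin T_i.\tag{5}$$

The events $T_i\subseteq U_s$ are pairwise independent, each with probability at least $p^\ell$. By Chebyshev's inequality, the probability that none occurs is at most $1/(kp^\ell)=p/2$.

Now fix $i$ and condition on $T_i\subseteq U_s$. Let $X_i$ be the total weight of the owner sets that are counted in $\omega_i$ and lie inside $U_s$. Its conditional mean is at least $p^\ell\omega_i\ge2C$. Two owner sets involve at most $2\ell$ users, so their indicators are conditionally uncorrelated unless they share a user outside $T_i$. By (5), the conditional variance is at most $\ell\omega_i^2/\Lambda$. Therefore
$$\Pr[X_i\le C\mid T_i\subseteq U_s]\le\frac{4\ell}{\Lambda p^{2\ell}}=\frac p{2k}.$$

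By a union bound, with probability at least $1-p$ some $i$ has both $T_i\subseteq U_s$ and $X_i>C$. Every user of that $T_i$ contributes more than $C$ to $I_{|U_s}$. □

### 5.3 The Protocol

With two rounds, one could test for tameness first and release $F_C$ afterwards. In one round, the sum must become unreadable by itself when the test fails. Moreover, the server must not be able to tell which samples failed. We achieve both by making every coordinate of the sum almost uniform, whether or not it has been erased.

Given $G\ge2$ and $0<\delta\le1/2$, set
$$J=\lceil\log_2G\rceil+1,\qquad L=\ln\frac{4J}\delta,\qquad\rho=\frac\varepsilon{50L},\qquad R=\left\lceil\frac{64L}{\rho^2}\right\rceil,\qquad K=JR.$$
Let $p$ be the largest power of $1/2$ with $p\le L/K$. Note that $1/(2K)\le p\le1/4$. For each *scale* $j=0,\dots,J-1$, let
$$C_j=2^j,\qquad Q_j=2KC_j\Lambda^{2\ell},\qquad s_j=\frac{Q_j}{2\pi}\ln\frac1\rho.$$
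A message has $K$ coordinates, called *cells*. Cell $(j,i)$, for $1\le i\le R$, takes values in $\mathbb Z_{Q_j}$.

> **Algorithm 1: Sum estimation in one round**
>
> *Public coins.* An independent $p$-sample $U_{j,i}$ for each cell.
>
> *User $u$, for each cell $(j,i)$.*
> 1. If the contribution of $u$ to $I_{|U_{j,i}}$ exceeds $C_j$, send a uniform element of $\mathbb Z_{Q_j}$.
> 2. Otherwise, send $x_u^{C_j}+Z\bmod Q_j$, with a fresh $Z\sim\mathrm{DC}(s_j/n)$. The share $x_u^{C_j}$ is computed with $g=w$ from all the records of $u$, whether or not $u$ is sampled.
>
> *Server, given the sums $y_{j,i}$.*
> 1. Compute $\Phi_j=\frac1R\sum_i\exp(2\pi\mathrm i\,y_{j,i}/Q_j)$ for each $j$.
> 2. Set $\tilde f_J=0$. For $j=J-1,\dots,0$, let $\tilde f_j$ be a real number nearest to $\tilde f_{j+1}$ among those congruent to $Q_j\arg(\Phi_j)/(2\pi)$ modulo $Q_j$. Take $\arg0=0$.
> 3. Return $\tilde f_0$.

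Call cell $(j,i)$ *erased* if $I_{|U_{j,i}}$ is not $C_j$-bounded. Given the public coins, the cell sums are independent. An erased cell is uniform. Any other cell equals $F_{C_j}(I)+Z\bmod Q_j$ with $Z\sim\mathrm{DC}(s_j)$.

By (2) and Fourier inversion, $\Pr[Z\equiv z\bmod Q_j]=q_j(z)/Q_j$, where
$$q_j(z)=\sum_{-Q_j/2<k\le Q_j/2}\rho^{|k|}e^{-2\pi\mathrm ikz/Q_j}.$$
Summing the series, with $\rho\le1/50$, gives
$$|q_j(z)-1|\le\frac{2\rho}{1-\rho}\le2.05\rho,\qquad|q_j(z)-q_j(z')|\le\frac{4\pi\rho}{(1-\rho)^2}\cdot\frac{|z-z'|}{Q_j}.\tag{6}$$

### 5.4 Privacy Analysis

Fix $I\sim_vI'$. Call cell $(j,i)$ *exposed* if either

1. $v\in U_{j,i}$; or
2. $I$ is not $C_j$-tame, and the cell is not erased on $I$.

By Lemma 5.2, a cell is exposed with probability at most $2p$, independently of the other cells. The number $X$ of exposed cells thus has mean at most $2pK\le2L$, and
$$\Pr[X\ge5L]\le e^{-5L}\,\mathbb E[e^X]\le e^{-5L+2(e-1)L}\le e^{-L}\le\delta.$$

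Fix public coins with $X<5L$. We bound the absolute log-likelihood ratio between $I$ and $I'$, one cell at a time.

*Exposed cells.* By (6), on both instances, every value has probability $(1\pm2.05\rho)/Q_j$. The loss is at most $5\rho$.

*Other cells.* Here $v\notin U_{j,i}$, so $I$ and $I'$ induce the same instance on the sample. If the cell is erased on both, the loss is zero. Otherwise it is erased on neither, and since it is not exposed, $I$ is $C_j$-tame. By (4), the two distributions are then shifts of each other by at most $2C_j\Lambda^{2\ell}=Q_j/K$. By (6), the loss is at most $14\rho/K$.

The total loss is at most $5L\cdot5\rho+14\rho\le\varepsilon$. The public coins have the same distribution on both instances, so the transcript is $(\varepsilon,\delta)$-DP. This argument makes no assumption on $I$.

### 5.5 Error Analysis

On any instance, $\Phi_j$ is an average of $R$ independent complex numbers of modulus $1$, where the randomness includes the public coins. Apply Hoeffding's inequality to the real and imaginary parts. With probability at least $1-4Je^{-R\rho^2/64}\ge1-\delta$,
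$$|\Phi_j-\mathbb E\Phi_j|<\rho/4\qquad\text{for all }j.\tag{7}$$

Assume (7) and $f(I)\le G$. Let $j^*$ be the smallest scale with $C_{j^*}\ge\mathrm{DS}(I)$.

For $j\ge j^*$, no cell is erased, and $F_{C_j}(I)=f(I)$ by Lemma 5.1. Hence $\mathbb E\Phi_j=\rho\exp(2\pi\mathrm if(I)/Q_j)$, and the argument of $\Phi_j$ is off by less than $\pi/4$. So one of the candidates for $\tilde f_j$ lies within $Q_j/8$ of $f(I)$.

Suppose that $|\tilde f_{j+1}-f(I)|\le Q_j/4$, which holds for $j=J-1$ because $G\le Q_{J-1}/4$. Then that candidate is within $3Q_j/8$ of $\tilde f_{j+1}$. The candidates are $Q_j$ apart, so it is the one selected. Since $Q_j/8=Q_{j-1}/4$, induction gives $|\tilde f_{j^*}-f(I)|\le Q_{j^*}/8$.

Below $j^*$, the value $\Phi_j$ may be meaningless. However, step $j$ moves the estimate by at most $Q_j/2$, and these moves total at most $Q_{j^*}/2$. Therefore
$$|\tilde f_0-f(I)|\le Q_{j^*}\le4K\Lambda^{2\ell}\cdot\mathrm{DS}(I).$$

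Finally, $K=O(\lambda^4)$ and $\Lambda=K^{O(\ell)}$, and each cell takes $O(\log G+\ell^2\log K)$ bits. This proves our main theorem.

**Theorem 5.3.** *Let $\ell\ge1$, $0<\varepsilon\le1$, $0<\delta\le1/2$, $G\ge2$, and $\lambda=\varepsilon^{-1}\log_2(G/\delta)$. Algorithm 1 is a one-round, public-coin protocol with $O(\ell^2\lambda^5)$-bit messages. It is $(\varepsilon,\delta)$-DP on all instances. If $f(I)\le G$, then with probability at least $1-\delta$, its error is at most $\mathrm{DS}(I)\cdot\lambda^{O(\ell^2)}$.*

To use a shuffler, apply Lemma 3.2 to each cell with $\xi=\delta/K$, and tag each share with its cell. The shuffled shares are within TV distance $\delta$ of a post-processing of the sums.

**Corollary 5.4.** *The error bound of Theorem 5.3 is achieved by a one-round, public-coin, multi-message protocol in the shuffle model. It is $(\varepsilon,5\delta)$-DP on all instances, and each user sends $\mathrm{poly}(\ell,\lambda,\log n)$ bits.*

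### 5.6 Instantiation with Vector Queries

The transcript of Algorithm 1 also certifies a truncation threshold, which later rounds can reuse. A *vector query* assigns to each owner set $e$ a vector $g(e)\in\mathbb R^d$, computed from the records with that owner set, with $\|g(e)\|_2\le w(e)$. Its answer is $\sum_eg(e)$. A sum of clipped per-record gradients is an example. In this subsection only, the aggregator adds real vectors.

Let $\hat\jmath$ be the smallest $j$ with $|\Phi_j|>\rho/2$, and stop if there is none. Put $C=C_{\hat\jmath}$. For each of $m$ queries, user $u$ sends $x_u^C$ plus Gaussian noise. Its variance is a $1/n$ fraction of the variance in Lemma 3.1 for $\Delta=2C\Lambda^{2\ell}$.

If $I$ is not $C_j$-tame, Lemma 5.2 gives $|\mathbb E\Phi_j|\le p\rho\le\rho/4$. So under (7), whenever a threshold $C$ is selected, $I$ is $C$-tame.

For privacy, fix $I\sim I'$. On transcripts that stop or select a $C$ for which $I$ is tame, (4), Lemma 3.1, and composition give the $(2\varepsilon,2\delta)$ inequality. The remaining transcripts have probability at most $\delta$ on $I$. Exchanging $I$ and $I'$ gives the other direction.

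For accuracy, assume (7) and $f(I)\le G$. Then $|\Phi_{j^*}|>3\rho/4$, so $C\le2\,\mathrm{DS}(I)$. Let $S$ be the set that makes $I$ tame. The records with an owner in $S$ weigh at most $\Lambda\,\mathrm{DS}(I)$. By Lemma 5.1, the bias is at most $C\Lambda^{2\ell}+\Lambda\,\mathrm{DS}(I)$.

**Corollary 5.5.** *With secure aggregation of real vectors, $m$ adaptively chosen vector queries can be answered in $m+1$ rounds, under $(2\varepsilon,3\delta)$-DP on all instances. If $f(I)\le G$, then with probability at least $1-\delta$ over the first round, every answer has bias at most $D$ in norm and Gaussian noise of standard deviation at most $\sqrt m\,D$ per coordinate. Here $D=\mathrm{DS}(I)\cdot\lambda^{O(\ell^2)}$ does not depend on $d$ or $m$.*

## 6 A LOWER BOUND WITHOUT PUBLIC SAMPLING

The *type* of a user is its view up to an order-preserving renaming of the users in it. A protocol is *comparison-based* if the distribution of each message depends only on the sender's type and the history. Such a protocol may use private and public coins, but it cannot hash identifiers. We show that for $\ell\ge3$ it needs many rounds.

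Fix such a protocol with $r$ rounds and $b$-bit messages. By increasing $\varepsilon$, assume $\varepsilon\ge1/r$. This changes $e^{6\varepsilon r}$ by at most a constant factor. Set
$$\gamma=10^{-5}r^{-3},\qquad m=\lceil b/\gamma^2\rceil,\qquad M=\left\lfloor\left(\frac n{26rm}\right)^{1/(r+1)}\right\rfloor,\qquad N=M^{r+1}.$$
Assume for now that $M\ge1$.

### 6.1 The Hard Instances

A *book* with $j$ pages has a *spine* of two users $(a,a')$ and $j$ unit-weight records $\{a,a',z_1\},\dots,\{a,a',z_j\}$. The users $z_i$ are its *pages*. We name the users so that all first spine users precede all second spine users, who precede all pages. The types of a book's two spine users then depend only on $j$, provided they own no other records. Let $\mathsf s_j$ denote this pair of types. In particular, $\mathsf s_0$ consists of two idle users.

Define multisets of integers $\mathcal P_0,\dots,\mathcal P_r$ as follows. Let $\mathcal P_0=\{M\}$, and obtain $\mathcal P_i$ by replacing each element $j$ of $\mathcal P_{i-1}$ with $0,1,\dots,j-1$. Write $\|\mathcal P\|$ for the sum of the elements of $\mathcal P$. Then
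$$|\mathcal P_i|=\|\mathcal P_{i-1}\|\le M^i,\qquad\|\mathcal P_i\|\le M^{i+1}\le N.$$

Each instance has a variable zone and a fixed background.

*The zone* has $3N$ spines, whose first and second users are matched in increasing order. It also has $N$ page users and a further user $z$, named as a page. We use the following layouts.

- In $V$, there are $N$ books with one page each.
- In $V_i$, for $0\le i\le r$, each $j\in\mathcal P_i$ is assigned its own spine, with $j$ pages. Each of the other $N-\|\mathcal P_i\|$ pages gets a spine of its own. At least $N$ spines remain unassigned. User $z$ is idle here and in $V$.
- For $i\ge1$, the layout $V_i^+$ is $V_i$ with $z$ added as a page to each spine assigned to $\mathcal P_i$.
- For $i\ge1$, the layout $V_i^*$ is $V_i$ with $z$ added as a page to $|\mathcal P_i|$ unassigned spines.

Let $[X]$ be the multiset of types in a layout $X$. User $z$ has the same type in $V_i^+$ and $V_i^*$, and so does every other page. Telescoping gives
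$$
\begin{aligned}
[V_i^+]-[V_i^*]&=\sum_{j\in\mathcal P_i}(\mathsf s_{j+1}-\mathsf s_j)-|\mathcal P_i|(\mathsf s_1-\mathsf s_0)\\
&=\sum_{j\in\mathcal P_{i-1}}(\mathsf s_j-\mathsf s_0)-\|\mathcal P_{i-1}\|(\mathsf s_1-\mathsf s_0)=[V_{i-1}]-[V].
\end{aligned}\tag{8}
$$

*The background* $H$ contains, among its types, $m$ copies of each of $[V_1],\dots,[V_r]$. It is built around two special users $\alpha$ and $\alpha'$. To create one copy of $[V_i]$, add an idle user for each idle user of $V_i$. For each book of $V_i$ with $j\ge1$ pages, add two books with $j$ new pages each. Their spines are $(a,\alpha')$ and $(\alpha,a')$, where $a$ and $a'$ are new. These two users have the types $\mathsf s_j$.

The zone and the background use at most $(2rm+1)(7N+1)+2\le26rmN\le n$ users. Any remaining users join $H$ as idle users. Every record of $H$ belongs to $\alpha$ or $\alpha'$, so $H$ can be emptied in two neighboring steps.

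Let $B$, $Y_i$, $Y_i^+$, and $Y_i^*$ be the instances formed by $H$ together with $V$, $V_i$, $V_i^+$, and $V_i^*$, respectively. Both $Y_i^+$ and $Y_i^*$ are neighbors of $Y_i$.

### 6.2 A Single Round

For a history $h$, let $\langle X\rangle_h$ be the distribution of the sum of the next messages sent by the users of $X$. For a layout, it depends only on $[X]$. We write $*$ for convolution.

The first lemma says that, next to many copies of a random message, one more copy acts like a constant. It is the entropy-increment argument for random walks on groups [20].

**Lemma 6.1.** *For any distribution $\mu$ on the group, there is an element $x$ such that $\mu^{*(m+1)}$ is within TV distance $\gamma$ of the shift of $\mu^{*m}$ by $x$.*

*Proof.* Let $X_1,\dots,X_{m+1}$ be independent draws from $\mu$, with sum $\Sigma$. By independence, the mutual informations satisfy
$$\sum_k\mathrm I(X_k;\Sigma)\le\mathrm I(X_1,\dots,X_{m+1};\Sigma)\le b\ln2.$$
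By symmetry, $\mathrm I(X_1;\Sigma)\le b/m\le\gamma^2$. So for some $x$, the distribution of $\Sigma$ given $X_1=x$ has KL divergence at most $\gamma^2$ from that of $\Sigma$. Pinsker's inequality completes the proof. □

Call $h$ *$i$-good* if $\langle Y_i\rangle_h\approx_{3\varepsilon,\gamma}\langle Y_i^+\rangle_h$ and $\langle Y_i\rangle_h\approx_{3\varepsilon,\gamma}\langle Y_i^*\rangle_h$.

**Lemma 6.2.** *If $h$ is $i$-good, then $\langle B\rangle_h\approx_{6\varepsilon,430\gamma}\langle Y_{i-1}\rangle_h$.*

*Proof.* We drop the subscript $h$. By post-processing and (8),
$$\langle Y_i\rangle*\langle V\rangle\ \approx_{3\varepsilon,\gamma}\ \langle Y_i^+\rangle*\langle V\rangle=\langle Y_i^*\rangle*\langle V_{i-1}\rangle\ \approx_{3\varepsilon,\gamma}\ \langle Y_i\rangle*\langle V_{i-1}\rangle.$$
The distribution $\langle H\rangle$ has $\langle V_i\rangle^{*m}$ as a convolution factor. By Lemma 6.1, $\langle Y_i\rangle=\langle H\rangle*\langle V_i\rangle$ is within TV distance $\gamma$ of a shift of $\langle H\rangle$. Substitute this at both ends of the chain and undo the shift. The ends become $\langle B\rangle$ and $\langle Y_{i-1}\rangle$. The additive term is at most $(1+e^{3\varepsilon})\gamma+(1+e^{6\varepsilon})\gamma\le430\gamma$. □

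### 6.3 Multiple Rounds

The *length* of a history is the number of sums in it. The next lemma is a version of the conditioning lemma of [22].

**Lemma 6.3.** *For $1\le i\le r$ and $t<r$, the history of length $t$ on $Y_i$ fails to be $i$-good with probability at most $26\delta/\gamma$.*

*Proof.* Let $Y'$ be $Y_i^+$ or $Y_i^*$, and let $\nu$ and $\nu'$ be the distributions of the history on $Y_i$ and $Y'$.

The set $A=\{h:\nu(h)>e^{2\varepsilon}\nu'(h)\}$ satisfies $\nu(A)\le e^{-\varepsilon}\nu(A)+\delta$, so $\nu(A)\le2\delta/\varepsilon$. Symmetrically, $A'=\{h:\nu'(h)>e^{2\varepsilon}\nu(h)\}$ satisfies $\nu(A')\le\nu'(A')\le2\delta/\varepsilon$.

Let $A''$ consist of the histories $h\notin A\cup A'$ that have an event $E_h$ with $\langle Y_i\rangle_h(E_h)>e^{3\varepsilon}\langle Y'\rangle_h(E_h)+\gamma$. Let $E$ be the event that the history is some $h\in A''$ and the next sum lies in $E_h$. Then
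$$\Pr_{Y_i}[E]\ge e^\varepsilon\Pr_{Y'}[E]+\gamma\,\nu(A''),$$
so $\nu(A'')\le\delta/\gamma$. Likewise, the histories outside $A\cup A'$ that violate the reverse inequality have $\nu'$-mass at most $\delta/\gamma$, and hence $\nu$-mass at most $e^2\delta/\gamma$.

Since $\gamma\le\varepsilon$, the total is at most $13\delta/\gamma$ for each of the two choices of $Y'$. □

Lemma 6.3 concerns histories generated on $Y_i$, and we need to transfer it to $B$. Each round of this transfer uses up one of the instances $Y_r,\dots,Y_1$.

Call a history of length $t$ *regular* if, for every $s<t$, its prefix of length $s$ is $i$-good for all $1\le i\le r-s$. We claim that for every set $E$ of regular histories of length $t$ and every $0\le i\le r-t$,
$$\Pr_B[E]\le e^{6\varepsilon t}\Pr_{Y_i}[E]+430\gamma t.\tag{9}$$
To see this, modify the process on $B$. At each $(i+1)$-good history $h$, replace the probability of each next sum $y$ by
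$$\min\{\langle B\rangle_h(y),\ e^{6\varepsilon}\langle Y_i\rangle_h(y)\}.$$
By Lemma 6.2, this discards mass at most $430\gamma$ per round. All proper prefixes of a history in $E$ are $(i+1)$-good, so the remaining mass of $E$ is at most $e^{6\varepsilon t}\Pr_{Y_i}[E]$. This proves (9).

An irregular transcript has, for some $t<r$ and $1\le i\le r-t$, a regular prefix of length $t$ that is not $i$-good. There are at most $r^2$ such pairs $(t,i)$, and we bound the probability of each by (9) and Lemma 6.3. For regular transcripts, we use (9) with $t=r$ and $i=0$. Altogether, every event $E$ satisfies
$$\Pr_B[E]\le e^{6\varepsilon r}\Pr_{Y_0}[E]+860r^3\gamma+26r^2e^{6\varepsilon r}\delta/\gamma\le e^{6\varepsilon r}\Pr_{Y_0}[E]+0.02,\tag{10}$$
provided that $\delta\le10^{-9}r^{-5}e^{-6\varepsilon r}$.

Let $I_1$ be $B$ without the records of $\alpha$ and $\alpha'$. Let $I_0$ be $Y_0$ without these records and without the book of $\mathcal P_0$. Both consist of disjoint triples, with $f(I_1)=N$ and $f(I_0)=N-M$. They are two and three neighboring steps from $B$ and $Y_0$, respectively.

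Let $E$ be the event that the output exceeds $N-M/2$. If $\Pr_{I_1}[E]<1/2$, the error on $I_1$ is at least $M/2$ with probability more than $1/2$. Otherwise, $\Pr_B[E]\ge e^{-2}/2-2\delta\ge0.06$. Then (10) gives
$$\Pr_{I_0}[E]\ge e^{-3}\cdot0.04\,e^{-6\varepsilon r}-3\delta\ge10^{-3}e^{-6\varepsilon r},$$
and on this event the error on $I_0$ exceeds $M/2$.

Since $26rm=O(br^7)$ and $r^{7/(r+1)}=O(1)$, we have $M=\Omega((n/b)^{1/(r+1)})$ whenever $M\ge1$. If $M=0$, then $(n/b)^{1/(r+1)}=O(1)$. In that case, the empty instance and a single triple are neighbors, and one of them has error at least $1/2$ with constant probability. We have proved the following.

**Theorem 6.4.** *There is an absolute constant $c>0$ with the following property. Let $\ell\ge3$, $n\ge3$, $b\ge1$, $\varepsilon\le1$, and $\delta\le c\,r^{-5}e^{-6\varepsilon r}$. Consider any $(\varepsilon,\delta)$-DP comparison-based protocol, as in Definition 1.2, with $r$ rounds and $b$-bit messages. On some $1$-bounded instance, its error is at least $c\,(n/b)^{1/(r+1)}$ with probability at least $c\,e^{-6\varepsilon r}$.*

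In particular, let $\delta=1/n$, $b\le\sqrt n$, and $\varepsilon$ be constant. A comparison-based protocol needs $\Omega(\log n/\log\log n)$ rounds to achieve polylogarithmic error, with probability $1-1/n$, on all $1$-bounded instances. Algorithm 1, with $G=n$, does so in one round.

*Remark.* The proof uses the fresh coins of Definition 1.2, so it does not cover users who keep private randomness between rounds. Such a user could hide a sum under a private pad and read it alone, which would make that user a trusted party.

## 7 FUTURE WORK

The main quantitative question is how far the factor $\lambda^{O(\ell^2)}$ in Theorem 5.3 can be reduced, and whether its exponent must depend on $\ell$. For $\ell\ge3$, we do not know whether one round with short messages gives comparable accuracy under pure DP. It is also open whether the first round of Corollary 5.5 can be merged with a vector query without worsening the dependence on the dimension. Finally, cancellation relies on the heavy users taking part, so tolerating dropouts will need a further idea.
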